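\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hs}{\widehat{\sigma}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Optimal Error Rates for Shotgun Assembly\\ of the Non-Uniform Labeled Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much of a randomly colored $d$-dimensional lattice of length $n$ can be recovered from the multiset of its subgrids of length $k$. Here $d\ge2$, and the colors are i.i.d.\ from a fixed non-uniform distribution $\pi$ on a finite set, with entropy $H$ and varentropy $V$. Gaudio, Guan, and Jin (2026) proved that exact recovery fails when $k^dH\le(1-\epsilon)\log n^d$. We strengthen their theorem by estimating how many vertices must be colored wrongly. Let $z=(k^dH-\log n^d)/\sqrt{k^dV}$. If $z$ is below a certain negative constant, no estimator does asymptotically better than guessing the most likely color. All but a vanishing fraction of the vertices can be recovered if and only if $z\to\infty$, and for $1\ll z\ll\sqrt{\log n}$ the optimal fraction of errors is $\exp(-(2^{d-1}+o(1))z^2)$. If $k^d\sim\beta\log n$ with $\beta>d/H$, then, apart from at most $d$ values of $\beta$, the optimal number of errors is $n^{\theta(\beta)+o(1)}$ for $\beta<\beta_c$ and zero for $\beta>\beta_c$, with explicit $\theta$ and $\beta_c$. In this last regime a polynomial-time algorithm attains these rates.
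\end{abstract}

\section{Introduction}

Shotgun assembly asks for a large labeled object to be rebuilt from an unordered collection of small pieces. The name comes from genome sequencing, where the pieces are short reads of a DNA strand. An answer with a few wrong labels is often still useful, so we would like to know how many errors are unavoidable.

We work in the labeled lattice model of Mossel and Ross \cite{MR}. The vertices of $\Lambda=\{0,\dots,n-1\}^d$ receive i.i.d.\ colors $\sigma(v)$ from a distribution $\pi$ on $\{1,\dots,r\}$. For each \emph{position} $t\in\cP:=\{0,\dots,n-k\}^d$, let $B_t=t+\{0,\dots,k-1\}^d$. The \emph{card} $\sigma[t]$ is the coloring of $B_t$, translated to the origin, and the \emph{deck} is the multiset $\{\sigma[t]:t\in\cP\}$. The lattice is \emph{identifiable} if no other coloring has the same deck. An \emph{estimator} $\hs$ is a coloring of $\Lambda$ computed from the deck, possibly with independent randomness, and its error is
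\[
\err(\hs)=|\{v\in\Lambda:\hs(v)\ne\sigma(v)\}|.
\]

For $d=1$, the identifiability threshold is due to Dyer, Frieze, and Suen \cite{DFS}. For $d\ge2$ and uniform $\pi$, Ding and Liu \cite{DL} located it at $k^d\sim\log n^d/\log r$. Two-point concentration of the critical $k$ was then proved by Narayanan and Yap \cite{NY} for $d=r=2$, and by Demidovich, Panichkin, and Zhukovskii \cite{DPZ} for all $d,r\ge2$.

For non-uniform $\pi$, write $H=H(\pi)$ for the Shannon entropy and $H_\alpha=\frac1{1-\alpha}\log\sum_i\pi_i^\alpha$ for the R\'enyi entropies. Mossel and Ross \cite{MR} proved identifiability with high probability when $k^dH_2\ge2(1+\epsilon)\log n^d$. Raymond, Bland, and McGoff \cite{RBM} proved non-identifiability when $2^{d-1}k^dH_2\le(1-\epsilon)\log n^d$. The work closest to ours is that of Gaudio, Guan, and Jin \cite{GGJ}, who proved non-identifiability for $d\ge2$ when
\begin{equation}\label{eq:GGJ}
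k^dH\le(1-\epsilon)\log n^d,
\end{equation}
and conjectured that this condition is sharp.

Our contribution is to replace the conclusion ``non-identifiable'' by bounds on the optimal error, for $d\ge2$ and non-uniform $\pi$. We show that $k^dH=\log n^d$ is the threshold for \emph{approximate} recovery, and that the transition from guessing to almost exact recovery takes place on the scale $\sqrt{\log n}$. We also find the rate at which the error decays beyond this window, on a logarithmic scale.

\subsection{Related Work}

Our proofs use several ideas from earlier work.

\paragraph{Lattice Assembly.}
Recoloring well-separated vertices to obstruct recovery goes back to \cite{MR,DL}. The use of typical cards to describe the deck cheaply is from \cite{GGJ}. We combine these with a change of measure. Starting from a corner card, growing through unique $(k-1)$-cubes, and controlling this growth by percolation are due to Ding and Liu \cite{DL}. Deleting placed cards from the deck appears in \cite{NY,DPZ}.

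\paragraph{Random Jigsaw Puzzles.}
To show that false assemblies are locally correct, we split a window of the assembly into rigid pieces and combine a first moment bound with isoperimetry. This strategy comes from the study of random jigsaws \cite{BFM,NPS}.

\paragraph{Information Theory and Statistical Physics.}
The exchange argument in Section~\ref{sec:swap} is a form of disagreement percolation \cite{vdB}. The proof of Lemma~\ref{lem:repeat} averages entropy bounds in the manner of Shearer's inequality \cite{CGFS}. The analysis of our algorithm resembles the counting of stopping sets for erasure codes \cite{Di}.

\medskip
Section~\ref{sec:main} states the results and Section~\ref{sec:lower} proves the lower bounds. The upper bounds are proved in Sections~\ref{sec:near} and~\ref{sec:far}. Section~\ref{sec:disc} compares our thresholds with those proposed in \cite{GGJ}, and Section~\ref{sec:conc} lists open questions.

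\section{Main Results}\label{sec:main}

Throughout, $d\ge2$ and $\pi$ are fixed, with $\pi_1\ge\dots\ge\pi_r>0$ and $\pi_1>\pi_r$. Logarithms are natural. Limits are taken as $n\to\infty$, possibly along a subsequence, with $k=k(n)$. Put
\[
N=n^d,\qquad K=k^d,\qquad V=\sum_i\pi_i(\log\pi_i+H)^2>0,\qquad z=\frac{KH-\log N}{\sqrt{KV}}.
\]

\begin{theorem}\label{thm:window}
There is a constant $z_0=z_0(d,\pi)>0$ such that the following hold for every fixed $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item If $z\le-z_0$, then every estimator has $\err(\hs)\ge(1-\pi_1-\epsilon)N$ with high probability.
\item If $z\le z_1$ for a constant $z_1$, then every estimator has $\err(\hs)\ge cN$ with high probability, where $c=c(d,\pi,z_1)>0$.
\item If $z\to\infty$ and $z=o(\sqrt{\log n})$, then every estimator has
\[
\err(\hs)\ge N\exp\big(-(2^{d-1}+\epsilon)z^2\big)
\]
with high probability, while a sample $\sigma'$ from the conditional law of $\sigma$ given the deck has
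\[
\err(\sigma')\le N\exp\big(-(2^{d-1}-\epsilon)z^2\big)
\]
with high probability.
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{eq:GGJ} implies $z\le-\Omega(\sqrt{\log n})$. Thus part (a) has a weaker hypothesis than the theorem of \cite{GGJ}, and a stronger conclusion. Its bound is attained by ignoring the deck and giving every vertex color $1$.
\end{remark}

For larger cards, the error is governed by the function
\[
\phi(w)=-(1-w)\log\sum_i\pi_i^{1/(1-w)},\qquad 0\le w\le\tfrac12.
\]
It is strictly increasing, and $\phi(w)=wH_{1/(1-w)}$ for $w>0$. For $1\le m\le d$ and $\beta\ge0$, define
\begin{equation}\label{eq:theta}
\theta_m(\beta)=\inf_{0\le w<2^{-m}}\frac{m-2^m\beta\phi(w)}{1-2^mw},
\qquad
\beta_m=\frac{m}{2^m\phi(2^{-m})}.
\end{equation}
Then $\theta_m(\beta)$ is positive for $\beta<\beta_m$, nonnegative for $\beta=\beta_m$, and $-\infty$ for $\beta>\beta_m$. Let $\theta=\max_m\theta_m$ and $\beta_c=\max_m\beta_m$.

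\begin{theorem}\label{thm:exponent}
Suppose that $K/\log n\to\beta\in[0,\infty)$, and fix $\epsilon>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\beta<\beta_m$, then every estimator has $\err(\hs)\ge n^{\theta_m(\beta)-\epsilon}$ with high probability.
\item If $\beta>d/H$, then a polynomial-time algorithm, which never assigns a wrong color, leaves at most $n^{\theta(\beta)+\epsilon}$ vertices uncolored with high probability. Here $n^{-\infty}=0$.
\end{enumerate}
\end{theorem}

The two parts match whenever $\beta>d/H$ and $\beta\notin\{\beta_1,\dots,\beta_d\}$.

\begin{corollary}\label{cor}
There is an estimator with $\err(\hs)/N\to0$ in probability if and only if $z\to\infty$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:window}(b). For sufficiency, take the estimator of least expected error and pass to a subsequence along which $K/\log n\to\beta\in[d/H,\infty]$. If $\beta=d/H$, Theorem~\ref{thm:window}(c) applies. If $\beta=\infty$, the result of \cite{MR} quoted above applies. In the remaining case, since $\phi(w)/w\to H$ as $w\to0$, we have $\beta\phi(w)>dw$ for small $w>0$. Hence $\theta_d(\beta)<d$. As $\theta_m\le m$ for all $m$, Theorem~\ref{thm:exponent}(b) completes the proof.
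\end{proof}

The idea behind both theorems is that the deck hides a vertex when every card containing it is common. These cards cover $2^d$ nearly disjoint cubes of length $k$. Each cube shows a common card with probability about $e^{-z^2/2}$, which explains the constant $2^{d-1}$. On an $m$-dimensional face of $\Lambda$ there are about $n^m$ vertices and only $2^m$ such cubes, which explains the maximum over $m$. For the upper bounds, we show that errors come in small clusters, and that every cluster has repeated cards at all of its corners.

\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Preliminaries}

Distances and diameters are measured in $\ell_\infty$. A \emph{box} is a product of integer intervals, and a \emph{$j$-cube} is a box whose sides all have $j$ vertices. Positive constants $c,C$ depend only on the parameters that have been fixed. The \emph{weight} of a set $A$ under a coloring $x$ is
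\[
\lambda_x(A)=-\sum_{v\in A}\log\pi_{x(v)},
\]
and we put $\xi(A)=\lambda_\sigma(A)-H|A|$. Thus $\xi(A)$ is a sum of $|A|$ bounded, centered, i.i.d.\ variables of variance $V$. Our lower bounds are uniform over deterministic estimators, so they also hold for randomized ones.

\begin{lemma}[Maximal Hoeffding Inequality]\label{lem:max}
Let $A\subset\Z^d$ be a box, and let $(Y_v)_{v\in A}$ be independent and centered, with $|Y_v|\le M$. Then for $x>0$,
\[
\P\Big(\Big|\sum_{v\in B}Y_v\Big|\ge x\text{ for some box }B\subset A\Big)\le2\cdot4^d\exp\Big(-\frac{x^2}{2\cdot4^dM^2|A|}\Big).
\]
\end{lemma}

\begin{proof}
Let $S_t$ be the sum over the vertices of $A$ that are coordinatewise at most $t$. Doob's $L^2$ inequality, applied to $e^{sS_t/2}$ in one coordinate after another, gives $\E\max_te^{sS_t}\le4^de^{s^2M^2|A|/2}$ for real $s$. The sum over any box is a signed sum of at most $2^d$ of the $S_t$. Now apply Markov's inequality and optimize over $s$.
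\end{proof}

For $w\in[0,\frac12]$, let $\mu_w$ be the distribution with $\mu_w(i)\propto\pi_i^{1/(1-w)}$, and let $\KL(\mu_w)$ be its relative entropy with respect to $\pi$. The probabilities $\mu_w(i)$ are bounded away from zero, and
\begin{equation}\label{eq:tilt}
\pi_i=e^{-\phi(w)}\mu_w(i)^{1-w},\qquad \phi(w)=\KL(\mu_w)+wH(\mu_w).
\end{equation}
Taylor expansion at $w=0$ gives
\begin{equation}\label{eq:taylor}
\KL(\mu_w)=\tfrac12Vw^2+O(w^3),\qquad H(\mu_w)=H-Vw+O(w^2).
\end{equation}

\subsection{Hidden Vertices}

\begin{proposition}\label{prop:hidden}
There are $C_0,c>0$, depending only on $d$ and $\pi$, such that the following holds. Let $K=O(\log n)$, $1\le m\le d$ and $w=w_n\in[0,\frac12]$, and put
\[
S=n^m\exp\big(-2^mK\KL(\mu_w)-C_0w\sqrt K\big).
\]
If
\begin{equation}\label{eq:hidden}
\log S\ge KH(\mu_w)+C_0\sqrt K+3\log\log n,
\end{equation}
then every estimator has $\err(\hs)\ge cS$ with high probability.
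\end{proposition}

\begin{proof}
Let $Q=\exp(KH(\mu_w)+C_0\sqrt K)$. Let $\cC$ be the set of cards that have probability at least $1/Q$ when the colors are i.i.d.\ from $\mu_w$. Then $|\cC|\le Q$.

Consider the vertices $v$ with $k-1\le v_i\le n-k$ for $i\le m$ and $v_i=0$ for $i>m$. The cubes $B_t$ that contain $v$ cover a box $A_v$ with $|A_v|\le2^mK$. Call $v$ \emph{hidden} if all cards containing $v$ belong to $\cC$, whichever color is given to $v$.

Suppose for a moment that $A_v$ is colored i.i.d.\ from $\mu_w$, and take $C_0$ large. By Lemma~\ref{lem:max}, $v$ is hidden with probability at least $3/4$. By \eqref{eq:tilt}, the log-likelihood ratio of the coloring of $A_v$ against $\pi$ has mean $|A_v|\KL(\mu_w)$ and variance $O(w^2K)$. It is therefore at most $2^mK\KL(\mu_w)+C_0w\sqrt K$ with probability at least $3/4$. Changing the measure back to $\pi$, we obtain
\[
\P(v\text{ is hidden})\ge\tfrac12Sn^{-m}.
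\]

Split the vertices under consideration into $(2k)^m$ residue classes modulo $2k$, and fix one class. Its boxes $A_v$ are disjoint. Hence its number $Z$ of hidden vertices is binomial with mean at least $2s$, where $s=S/(6(2k)^m)$, and $\P(Z<s)\le e^{-s/4}$. By \eqref{eq:hidden}, $s=\Omega(Q\log^2n)$.

Reveal the colors outside the class. This determines which members of the class are hidden. Then reveal the colors of the members that are not hidden. The remaining $Z$ colors are i.i.d.\ from $\pi$, and they affect only the multiplicities of cards in $\cC$. So the deck, and hence the estimator, takes at most $(N+1)^Q=e^{o(s)}$ values.

If $Z\ge s$, Hoeffding's inequality shows that a fixed coloring is wrong at fewer than $(1-\pi_1)s/2$ of these $Z$ vertices with probability at most $e^{-cs}$. A union bound over the values of the estimator and over the classes gives $\err(\hs)\ge(1-\pi_1)S/12$ with high probability.
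\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}(b) and of the lower bound in (c)]
Part (a), which is proved independently below, covers $z\le-z_0$. We may therefore assume $-z_0<z\le o(\sqrt{\log n})$, so that $K=\Theta(\log n)$. Fix $\delta>0$ and apply Proposition~\ref{prop:hidden} with
\[
m=d,\qquad y=(1+\delta)\max(z,0)+2C_0/\sqrt V,\qquad w=y/\sqrt{KV}=o(1).
\]
By \eqref{eq:taylor},
\[
\log S=\log N-(2^{d-1}+o(1))y^2-O(y),\qquad KH(\mu_w)=\log N-(y-z)\sqrt{KV}+O(y^2).
\]
We have $y-z\ge2C_0/\sqrt V$ and $y^2=o((y-z)\sqrt K)$, so \eqref{eq:hidden} holds. If $z\le z_1$, then $y$ is bounded and $S=\Omega(N)$. If $z\to\infty$, then $y\sim(1+\delta)z$, and we take $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}(a)]
Put $s(w)=m-2^m\beta\KL(\mu_w)$ and $h(w)=\beta H(\mu_w)$. For any fixed $w$ with $s(w)>h(w)$, Proposition~\ref{prop:hidden} gives $n^{s(w)-o(1)}$ errors. By \eqref{eq:tilt}, the assumption $\beta<\beta_m$ says that $s(2^{-m})>h(2^{-m})$, and the quotient in \eqref{eq:theta} equals
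\[
\frac{s(w)-2^mw\,h(w)}{1-2^mw}.
\]
If $s(0)>h(0)$, take $w=0$, for which $s(0)=m\ge\theta_m(\beta)$. Otherwise, let $w_0$ be the largest zero of $s-h$ in $[0,2^{-m}]$. The quotient at $w_0$ equals $s(w_0)$, so $s(w_0)\ge\theta_m(\beta)$. Take $w$ slightly larger than $w_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}(a)}\label{sec:swap}

We exchange the neighborhoods of distant vertices in a way that changes only the multiplicities of common cards.

Let $x=\log N-KH\ge z_0\sqrt{KV}$. Considering separately the cases $KH\ge\frac12\log N$ and $KH<\frac12\log N$, we see that $x\ge c\sqrt{\log n}$. Call a card \emph{light} if its weight is at most $KH+x/2=\log N-x/2$, and \emph{heavy} otherwise. A card of weight $\lambda$ has probability $e^{-\lambda}$, so there are at most $Ne^{-x/2}$ possible light cards.

Let $\ell=\lceil\log n\rceil$ and $A=\{-\ell k,\dots,(\ell+1)k-1\}^d$. Partition $A$ into $k$-cubes, called \emph{blocks}. A \emph{cell} is a $2k$-cube made of $2^d$ blocks. Fix a residue class modulo $(2\ell+1)k$, and let $v_1,\dots,v_M$ be its members with $v_j+A\subset\Lambda$, omitting one if necessary so that $M$ is even. The sets $v_j+A$ are disjoint, and $M\ge N/(\log n)^{O(1)}$. Fix a perfect matching $\tau$ of these $M$ vertices.

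A matched pair $\{v,v'\}$ gives two independent colorings of $A$, which we may exchange on any set of blocks. Call a cell \emph{unsafe} if some such exchange, possibly the empty one, results in a heavy card inside either copy of the cell. Exchanges do not alter the set of unsafe cells. By Lemma~\ref{lem:max} and a union bound over the $2^{2^d}$ mixtures of the two colorings, a cell is unsafe with probability $q\le Ce^{-cz_0^2}$, where $c,C$ do not depend on $z_0$.

Let $I$ be the smallest union of blocks that contains the central block and contains every unsafe cell that it meets. Call the pair \emph{active} if $I$ contains no block on the boundary of $A$. If the pair is not active, there is a sequence of $\ell$ distinct unsafe cells that starts at the central block and in which consecutive cells overlap. At least $\ell/2^d$ of these cells are pairwise disjoint. So this has probability at most $2^d3^{d\ell}q^{\ell/2^d}$, which is $o(1)$ when $z_0$ is large.

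The \emph{flip} of a pair exchanges its two colorings on $I$ if the pair is active, and does nothing otherwise. The flips are commuting involutions that preserve the probability of each coloring. They also preserve the multiset of heavy cards. Indeed, for an active pair, a $k$-cube that meets $I$ lies in a cell. If that cell is safe, both copies of the cube are light before and after the flip. If it is unsafe, it lies in $I$, and the two cards trade places.

Condition on the orbit of $\sigma$ under the flips. Then $\sigma$ is obtained from a fixed coloring by independent fair flips, and $\hs$ takes at most $(N+1)^{Ne^{-x/2}}=e^{o(M)}$ values. Consider
\[
Z_\tau=\sum_{j=1}^M\mathbf 1\{\hs(v_j)=\sigma(v_j)\}-\sum_{j=1}^M\mathbf 1\{\hs(v_j)=\sigma(\tau v_j)\}.
\]
When $\hs$ is replaced by a fixed coloring, the contribution of an active pair changes sign under its flip. Hoeffding's inequality and a union bound over the values of $\hs$ show that the active pairs contribute $o(M)$ with high probability. The expected number of other pairs is $o(M)$. Hence $\E|Z_\tau|=o(M)$, uniformly in $\tau$.

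The average over all $\tau$ of the second sum is at most $\frac M{M-1}\max_i|\{j:\sigma(v_j)=i\}|$, which is $\pi_1M+o(M)$ in $L^1$. Therefore
\[
\E\Big(\sum_{j=1}^M\mathbf 1\{\hs(v_j)=\sigma(v_j)\}-\pi_1M\Big)_+=o(M),
\]
uniformly over the residue classes. Together the classes account for all but $o(N)$ vertices. Summing over them and applying Markov's inequality completes the proof. \qed

\section{Proof of the Upper Bound Near the Entropy Threshold}\label{sec:near}

\subsection{Preliminaries}

The first two lemmas are also used in Section~\ref{sec:far}. The \emph{clusters} of a set $U\subset\Lambda$ are its components when vertices at distance at most $2k$ are joined. Coordinate $i$ is \emph{free} for a cluster if $k-1\le v_i\le n-k$ for all its vertices $v$. The \emph{interior} of a $k$-cube is the concentric $(k-2)$-cube.

\begin{lemma}[Corner Cubes]\label{lem:corner}
Let $U_0$ be a cluster of $U$ with diameter less than $n-2k$ and with $m$ free coordinates. There are $2^m$ cubes $B_t$, $t\in\cP$, with pairwise disjoint interiors, each of which meets $U$ in exactly one vertex. This vertex lies in $U_0$ and is a corner of the cube.
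\end{lemma}

\begin{proof}
Consider the $2^m$ vectors $\eta\in\{\pm1\}^d$ that point away from the nearby boundary of $\Lambda$ in each non-free coordinate. Let $v^\eta\in U_0$ maximize $(\eta_1v_1,\dots,\eta_dv_d)$ lexicographically. Take the $k$-cube that has $v^\eta$ as a corner and extends from it in the directions $\eta$. It lies in $\Lambda$ and meets no other cluster. By maximality, it contains no other vertex of $U_0$.

Suppose that $\eta$ and $\eta'$ first differ in coordinate $i$, with $\eta_i=1$. Then $v^\eta$ and $v^{\eta'}$ agree in the first $i-1$ coordinates, and $v^\eta_i\ge v^{\eta'}_i$. So coordinate $i$ separates the two interiors.
\end{proof}

The next lemma is a standard Peierls estimate. ``Connected'' refers to nearest neighbors, and ``$*$-connected'' to $\ell_\infty$-neighbors. We use the following fact \cite{DP,Timar}: if a box is partitioned into two nonempty connected sets, then the sites of one set that have a neighbor in the other form a $*$-connected set.

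\begin{lemma}[Percolation]\label{lem:perc}
Let the sites of $\G=\{0,\dots,g\}^d$ be randomly labeled good or bad, where $g\to\infty$. Suppose that any $j$ given sites are all bad with probability at most $p^j$, where $p\to0$. Then there is an event $\cE$ of probability $1-o(1)$ on which there is a connected set $X$ of good sites that meets every facet of $\G$. Moreover, for every site $a$ and every $j\ge0$,
\[
\P(\cE\text{ holds and }a\text{ lies in a component of }\G\setminus X\text{ of diameter at least }j)\le Cpe^{-j}.
\]
\end{lemma}

\begin{proof}
A given site starts a self-avoiding $*$-path of $i+1$ bad sites with probability at most $p(3^dp)^i$. Let $\cE$ be the event that no such path has $g+1$ sites. On $\cE$, planar duality in a two-dimensional slice gives a good path between two opposite facets. Let $X$ be the component of good sites that contains it.

Let $Y$ be a component of $\G\setminus X$, and let $\partial Y$ consist of its sites that have a neighbor in $X$. These sites are bad. Since $\G\setminus Y$ is connected, $\partial Y$ is $*$-connected, and so it has diameter $i<g$. As $d\ge2$, the complement of the bounding box of $\partial Y$ is connected. This complement meets $X$ and avoids $\partial Y$, so it avoids $Y$. Hence $Y$ also has diameter $i$. In particular $Y$ cannot contain a facet, and so $X$ meets every facet.

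Finally, if $a\in Y$, then a self-avoiding $*$-path of $i+1$ bad sites starts within distance $i$ of $a$. The claim follows from $\sum_{i\ge j}(2i+1)^dp(3^dp)^i\le Cpe^{-j}$.
\end{proof}

We say that $A$ \emph{repeats with shift} $u\ne0$ if $A+u\subset\Lambda$ and $\sigma(v+u)=\sigma(v)$ for all $v\in A$. By following $v,v+u,v+2u,\dots$ until it leaves $A$, we see that
\begin{equation}\label{eq:one}
\text{given the colors outside $A$, at most one coloring of $A$ repeats with shift $u$.}
\end{equation}

For the rest of this section, assume $z\to\infty$ and $z=o(\sqrt{\log n})$. Then $K=\Theta(\log n)$ and $\log N\le KH$. The conditional sample $\sigma'$ has the same law and the same deck as $\sigma$. Choose $f:\cP\to\cP$ with $\sigma'[t]=\sigma[f(t)]$ for all $t$, and let $\Delta=\{v:\sigma'(v)\ne\sigma(v)\}$. Put $R=\lceil z^3\rceil$, and call a vertex \emph{central} if its distance from the boundary of $\Lambda$ is at least $2Rk$.

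\begin{proposition}\label{prop:props}
Suppose that there is an event $\cE^*$ of probability $1-o(1)$ for which the following two properties hold uniformly over central vertices $v$.
\begin{enumerate}
\item $\P(v\text{ is in a cluster of $\Delta$ of diameter at most }Rk)\le\exp(-(2^{d-1}-o(1))z^2)$.
\item $\P(\cE^*\text{ holds and }v\text{ is in a cluster of $\Delta$ of diameter more than }Rk)\le e^{-R/3}$.
\end{enumerate}
Then the upper bound in Theorem~\ref{thm:window}(c) holds.
\end{proposition}

\begin{proof}
There are $Nn^{-1+o(1)}$ non-central vertices, and $z^2=o(\log n)$. Hence $\E[|\Delta|\mathbf 1_{\cE^*}]\le N\exp(-(2^{d-1}-o(1))z^2)$, and Markov's inequality applies.
\end{proof}

\subsection{Proof of Property 1}

Fix a small $\delta>0$, and let $Q$ be the set of vertices within distance $(R+1)k$ of $v$. On the event in Property 1, Lemma~\ref{lem:corner} gives $2^d$ cubes $B_t\subset Q$ with disjoint interiors. For each of them, $\sigma[f(t)]$ differs from $\sigma[t]$ at exactly one corner. Thus $f(t)\ne t$, and $B_t$ with this corner removed repeats.

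By \eqref{eq:one} and a union bound over cubes, corners and shifts, the probability that one of these cubes has weight at least $\log N+\delta z\sqrt{KV}$ is at most
\[
2^d|Q|\,\pi_r^{-1}e^{-\delta z\sqrt{KV}}=e^{-\omega(z^2)}.
\]
Here we used $z=o(\sqrt K)$. It remains to bound the probability that $Q$ contains $2^d$ cubes $B_t$ with disjoint interiors, each with $\xi(B_t)\le-(1-\delta)z\sqrt{KV}$.

Fix a small $\gamma>0$ and tile $\Z^d$ by $\lfloor\gamma k\rfloor$-cubes. Call a box \emph{aligned} if it is a union of tiles, has sides at most $2k$, and meets $Q$. There are $O(R^d)$ aligned boxes. Let $B_t^*$ be the largest aligned box in the interior of $B_t$. Then $B_t\setminus B_t^*$ is a disjoint union of $2d$ boxes, each contained in an aligned box of size at most $2^d\gamma K$. If $\gamma$ is small enough in terms of $\delta$, then Lemma~\ref{lem:max} shows that
\[
|\xi(B_t\setminus B_t^*)|\le\delta z\sqrt{KV}\quad\text{for all }B_t\subset Q,
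\]
except with probability $O(R^d)e^{-2^dz^2}$.

When this holds, the union $A$ of the $2^d$ disjoint boxes $B_t^*$ has $|A|\le2^dK$ and $\xi(A)\le-2^d(1-2\delta)z\sqrt{KV}$. For a given $A$, Bernstein's inequality bounds the probability of this by
\[
\exp\big(-(1-o(1))\,2^{d-1}(1-2\delta)^2z^2\big),
\]
again because $z=o(\sqrt K)$. There are $R^{O(1)}=e^{o(z^2)}$ choices of $A$. Letting $\delta\to0$ proves Property 1. \qed

\subsection{Rigidity of Windows}

We next show that a typical large window whose cards all come from the deck is, for the most part, copied from a single place in $\sigma$. Let $L\ge200$ be a large constant depending on $d$ and $\pi$. Put
\[
b_0=\lceil\log^2k\rceil,\qquad b=\lceil\log^3k\rceil,\qquad \ell=\lceil Lk/b\rceil,
\]
and choose $\ell'\in[\ell b,\ell b+b)$ with $\ell'\equiv n-k+1\pmod b$. Define the sets of positions
\[
W=\{0,\dots,\ell'-1\}^d,\qquad \Gamma=\{0,b,\dots,(\ell-1)b\}^d,
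\]
and let $\Gamma^+$ be the union of $\Gamma$ and the $2d$ facets of $W$. Write $B(P)=\bigcup_{t\in P}B_t$. Then
\[
|\Gamma^+|=O(K/\log^{3d}k),\qquad B(\Gamma^+)=B(W),\qquad |B(W)|=((L+1)^d+o(1))K.
\]
Call a coloring $x$ of $B(W)$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $\lambda_x(B_t)\ge\log N+\sqrt K$ for all $t\in W$;
\item $\big|\lambda_x(B(P))-H|B(P)|\big|\le K/\log k$ for all $P\subset\Gamma^+$;
\item no two distinct segments of $b_0$ vertices, parallel to the same axis, have the same coloring.
\end{enumerate}
An i.i.d.\ coloring is regular with probability $1-o(1)$. For (R1), use Lemma~\ref{lem:max} and $z\to\infty$. For (R2), use Hoeffding's inequality and a union bound over $2^{|\Gamma^+|}$ sets. By \eqref{eq:one}, (R3) fails with probability at most $k^{O(1)}\pi_1^{b_0}$.

\begin{lemma}[Rigidity]\label{lem:rigid}
With high probability, $\sigma$ has the following property. Let $x$ be any regular coloring, and let $h:\Gamma^+\to\cP$ satisfy $x[t]=\sigma[h(t)]$ for all $t\in\Gamma^+$. Then some level set of $t\mapsto h(t)-t$ contains all but at most $25L^{-d}|\Gamma|$ points of $\Gamma$ and meets every facet of $W$.
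\end{lemma}

\begin{proof}
Call the level sets \emph{pieces}. Let $u_P$ be the value of $h(t)-t$ on the piece $P$, and define its \emph{cost} to be
\[
\kappa(P)=\frac{\lambda_x(B(P))-\log N}{KH}.
\]

\emph{Step 1: the total cost is small.} Fix a regular $x$, a partition of $\Gamma^+$ into pieces, and distinct vectors $u_P$. We bound the probability that $\sigma(v+u_P)=x(v)$ for all pieces $P$ and all $v\in B(P)$. We may assume that this probability is positive.

Let $B_t^-$ be $B_t$ without the vertices at distance less than $b_0$ from one of its corners, and let $B^-(P)=\bigcup_{t\in P}B_t^-$. We claim that the sets $B^-(P)+u_P$ are disjoint. Suppose that $B_t^-+u_P$ meets $B_{t'}+u_{P'}$, where $t\in P$, $t'\in P'$ and $P\ne P'$. The box $(B_t+u_P)\cap(B_{t'}+u_{P'})$ contains a corner of the first cube and a vertex at distance at least $b_0$ from that corner. It therefore contains a segment $J$ of $b_0$ vertices. Then $J-u_P$ and $J-u_{P'}$ violate (R3), which proves the claim.

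Trimming removes at most $(2b_0)^d|\Gamma^+|=o(K)$ vertices in total. So the probability is at most $\exp(-\sum_P\lambda_x(B(P))+o(K))$. There are at most $N$ choices for each $u_P$, and at most $|\Gamma^+|^{|\Gamma^+|}=e^{o(K)}$ partitions. By (R2), there are at most $\exp(((L+1)^d+o(1))KH)$ regular colorings. A union bound shows that, with high probability, all pairs $(x,h)$ as in the statement satisfy
\begin{equation}\label{eq:total}
\sum_P\kappa(P)\le(L+1)^d+1.
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: the cost of one piece.} Every vertex has weight at least $\log(1/\pi_1)>0$. So (R1) gives a constant $c_1>0$, depending only on $\pi$, such that
\begin{equation}\label{eq:crude}
\kappa(P)\ge c_1\Big(K^{-1/2}+\frac{|B(P)|-K}K\Big).
\end{equation}
Let $j=|P\cap\Gamma|$ and $y_P=Lj^{1/d}/\ell\le bj^{1/d}/k$, so that $\sum_Py_P^d=L^d$. Define the decreasing function
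\[
\psi(y)=\frac{(1+y)^d-1}{y^d}=1+\frac dy+\cdots.
\]
We claim that, uniformly in $P$,
\begin{equation}\label{eq:piece}
\kappa(P)\ge(1-o(1))\,y_P^d\,\psi(\max(y_P,1)).
\end{equation}
If $j\le1$, then $y_P^d\le b^d/K$ and \eqref{eq:crude} suffices. If $j\ge2$, apply the Brunn--Minkowski inequality to the subsets $(P\cap\Gamma)+[0,b)^d$ and $[0,k-b]^d$ of $\mathbb R^d$. This gives
\begin{equation}\label{eq:BM}
|B(P)|\ge\big(k+b(j^{1/d}-1)\big)^d.
\end{equation}
Since $d(1-2^{-1/d})\ge\frac12$, it follows from \eqref{eq:crude} and \eqref{eq:BM} that $\kappa(P)\ge c_1y_P/2$. As $d\ge2$, this proves \eqref{eq:piece} when $y_P$ is below a small constant. For larger $y_P$, we combine (R2), \eqref{eq:BM} and $\log N\le KH$ to get $\kappa(P)\ge(1+y_P)^d-1-o(1)$, which again proves \eqref{eq:piece}.

\emph{Step 3: one piece dominates.} Let $P_0$ maximize $y_P$, and let $\rho=\sum_{P\ne P_0}y_P^d$. Every other piece has $y_P\le2^{-1/d}L$ and $y_P\le\rho^{1/d}$. For $0<y\le2^{-1/d}L$ we have $\psi(y)-\psi(L)\ge d(1/y-1/L)\ge1/(2y)$. Summing \eqref{eq:piece} and using $L^d\psi(L)=(L+1)^d-1$, we obtain
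\[
\sum_P\kappa(P)\ge(L+1)^d-1+\frac{\rho}{2\max(1,\rho^{1/d})}-o(1).
\]
By \eqref{eq:total}, $\rho/\max(1,\rho^{1/d})\le5$, and hence $\rho\le25$. This is the first assertion.

\emph{Step 4: this piece meets every facet.} Take $L$ so large that $\psi(L)\le2$. By \eqref{eq:piece}, $\kappa(P_0)\ge(L^d-25)\psi(L)-o(1)\ge(L+1)^d-52$. So the other pieces have total cost at most $53$.

Let $F$ be a facet of $W$, and let $P$ be a piece with $i=|P\cap F|\ge1$. We claim that $\kappa(P)\ge c_1Li/(2|F|)$. If $i=1$, this follows from \eqref{eq:crude}, because $L/|F|\le k^{1-d}\le K^{-1/2}$. If $i\ge2$, then some coordinate takes at least $\max(2,i^{1/(d-1)})$ values on $P$. Each value after the smallest adds a new layer of $k^{d-1}$ vertices to $B(P)$. Therefore
\[
|B(P)|-K\ge\tfrac12k^{d-1}i^{1/(d-1)}\ge\tfrac12LK\,i/|F|,
\]
and the claim follows from \eqref{eq:crude}. If $P_0$ missed $F$, the other pieces would have total cost at least $c_1L/2$. This is impossible for $L>106/c_1$.
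\end{proof}

\subsection{Proof of Property 2}

Choose multiples $0=o_0<o_1<\dots<o_g=n-k+1-\ell'$ of $b$ whose consecutive differences lie between $k/4$ and $k$. For $a\in\G=\{0,\dots,g\}^d$, let $W_a$ and $\Gamma_a$ be the translates of $W$ and $\Gamma$ by $(o_{a_1},\dots,o_{a_d})$. Call $a$ good if the restriction of $\sigma'$ to $B(W_a)$ is a translate of a regular coloring.

Since $\sigma'$ is i.i.d., each site is bad with probability $o(1)$, and these events have a bounded range of dependence. So Lemma~\ref{lem:perc} applies with some $p=o(1)$. Let $\cE^*$ be the intersection of $\cE$ with the event of Lemma~\ref{lem:rigid}, and assume that $\cE^*$ holds.

For each good $a$, the function $f(t)-t$ takes one value $u(a)$ on all but a fraction $25L^{-d}$ of $\Gamma_a$. For neighboring sites, the sets $\Gamma_a$ share a fraction at least $1-1/L$ of their points. Hence $u(a)$ takes a single value $u$ on $X$. The set $X$ meets every facet of $\G$, and the dominant piece of a good window meets every facet of the window. So for each $i$, the equation $f(t)=t+u$ holds at some $t$ with $t_i=0$ and at some $t$ with $t_i=n-k$. Since $f(t)\in\cP$, this forces $u=0$.

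Let $U_0$ be a cluster of $\Delta$ of diameter more than $Rk$, and let $a\in X$. We claim that no vertex $v'\in U_0$ lies within distance $3k$ of the center of $B(W_a)$. Otherwise, for $j=0,\dots,25$, choose a vertex of $U_0$ whose distance from $v'$ lies in $[3jk,(3j+2)k]$. No $k$-cube contains two of these $26$ vertices. Since $L\ge200$, each of them lies in $B_t$ for at least $(k/b-2)^d=(1-o(1))L^{-d}|\Gamma|$ positions $t\in\Gamma_a$. All these positions have $f(t)\ne t$, contradicting $u(a)=0$.

Now suppose that $U_0$ contains the central vertex $v$. Follow a path in $U_0$ from $v$, with steps of length at most $2k$, until its distance from $v$ first exceeds $Rk/2$. Consider the sites $a$ for which the center of $B(W_a)$ is within distance $3k$ of this path. Each vertex of the path is within distance $k$ of some center. It thus contributes a nonempty box of sites, and consecutive boxes intersect. These sites therefore form a connected set of diameter at least $R/2-2$. It avoids $X$ and contains the site whose center is closest to $v$. By Lemma~\ref{lem:perc}, this has probability at most $e^{-R/3}$.

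This proves Property 2 and completes the proof of Theorem~\ref{thm:window}. \qed

\section{Proof of the Upper Bound Above the Entropy Threshold}\label{sec:far}

We now assume that $K/\log n\to\beta\in(d/H,\infty)$ and prove Theorem~\ref{thm:exponent}(b).

\subsection{Preliminaries}

\begin{lemma}[Simultaneous Repeats]\label{lem:repeat}
Let $A_1,\dots,A_j\subset\Lambda$ be disjoint, let $\cU_1,\dots,\cU_j$ be finite nonempty subsets of $\Z^d\setminus\{0\}$, and let $w_1,\dots,w_j\in[0,\frac12]$. The probability that each $A_i$ repeats with some shift $u_i\in\cU_i$ is at most
\[
\prod_{i=1}^j2\,|\cU_i|^{w_i}e^{-|A_i|\phi(w_i)}.
\]
\end{lemma}

\begin{proof}
Prescribe for each $i$ whether $u_i$ is lexicographically positive or negative. There are $2^j$ choices. Let $E$ be the event for one choice, assume $\P(E)>0$, and let $Y$ have the law of $\sigma$ given $E$. Then
\[
\log\P(E)=H(Y)+\sum_v\E\log\pi_{Y(v)}.
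\]
Let $J$ be a set of indices with the same sign. Then $Y$ is determined by the shifts $(u_i)_{i\in J}$ and the colors outside $\bigcup_{i\in J}A_i$, since the remaining colors can be copied in lexicographic order or in its reverse. Hence
\[
H(Y)\le\sum_{i\in J}\log|\cU_i|+\sum_{v\notin\bigcup_{i\in J}A_i}H(Y(v)).
\]
Choose a sign uniformly at random, and put each index $i$ of that sign in $J$ with probability $2w_i$. Let $w(v)=w_i$ on $A_i$, and $w(v)=0$ elsewhere. Averaging over $J$ gives
\[
\log\P(E)\le\sum_iw_i\log|\cU_i|+\sum_v\Big[(1-w(v))H(Y(v))+\E\log\pi_{Y(v)}\Big].
\]
By \eqref{eq:tilt} and the nonnegativity of relative entropy with respect to $\mu_{w(v)}$, the bracket is at most $-\phi(w(v))$.
\end{proof}

\subsection{The Algorithm}

\begin{enumerate}
\item Find a card whose coloring of $\{0,\dots,k-2\}^d$ does not appear on $e_i+\{0,\dots,k-2\}^d$ in any card, for any $i$. Place it at position $0$. If there is no such card, stop.
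\item Let $U$ be the set of uncolored vertices. Form the \emph{residual deck} by deleting one copy of the card at each position $t$ with $B_t\cap U=\emptyset$. Look for $t\in\cP$ and $v\in B_t\cap U$ such that all residual cards that agree with the colored part of $B_t$ give $v$ the same color. If there is such a pair, give $v$ this color and repeat Step 2. Otherwise stop.
\end{enumerate}

The running time is polynomial in $n$. A card $\sigma[t]$ with $t_i>0$ fails the test in Step 1 because of $\sigma[t-e_i]$. In Step 2, the true card is always among the candidates. So no wrong color is ever assigned.

From now on, $U$ denotes the final uncolored set. If Step 1 succeeds, the stopping rule gives the following:
\begin{equation}\label{eq:stop}
\text{if $B_t$ meets $U$, then $B_t\setminus U$ repeats with shift $t'-t$ for some $t'\ne t$ such that $B_{t'}$ meets $U$.}
\end{equation}

\begin{lemma}\label{lem:local}
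With high probability, Step 1 succeeds, and every cluster of $U$ has diameter at most $k^{d+2}$ and at least one free coordinate.
\end{lemma}

\begin{proof}
Partition $\Lambda$ into a grid $\G$ of blocks with sides between $k$ and $2k$. For a block $a$, let $\cP_a$ be the box of positions $t$ such that $B_t$ is at distance at most $2k$ from $a$. Call $a$ good if no $(k-1)$-cube in $B(\cP_a)$ repeats.

Among any $j$ blocks, at least $j/8^d$ have pairwise disjoint sets $B(\cP_a)$. Since $\beta>d/H$, we can fix a small $w>0$ with $\beta\phi(w)>dw$. Apply Lemma~\ref{lem:repeat}, with a union bound over the choice of one $(k-1)$-cube in each of these sets. Each set contributes a factor $CKN^we^{-(k-1)^d\phi(w)}\le n^{-c}$. So Lemma~\ref{lem:perc} applies with $p=n^{-c/8^d}$. Hence, with high probability, all components of $\G\setminus X$ have diameter less than $\log N$, and $X$ contains all blocks within distance $2k^{d+2}$ of a corner of $\Lambda$.

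On this event the block containing the origin is good, so Step 1 succeeds. Suppose that $B_t$ is completely colored and that a neighbor $t'$ of $t$ lies in $\cP_a$ for a good block $a$. Then $B_{t'}\setminus U$ contains a $(k-1)$-cube that does not repeat, so $B_{t'}$ is completely colored by \eqref{eq:stop}. The set $\bigcup_{a\in X}\cP_a$ is connected and contains $0$. Therefore every vertex within distance $2k$ of a block of $X$ is colored.

The blocks within distance $2k$ of a cluster of $U$ thus form a connected subset of $\G\setminus X$. So the cluster has diameter at most $2k(\log N+1)\le k^{d+2}$. If it had no free coordinate, it would lie within distance $2k^{d+2}$ of a corner, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}(b)}

Suppose that the event of Lemma~\ref{lem:local} holds and that $U$ has exactly $s\ge1$ clusters. For a cluster with $m$ free coordinates, let its \emph{record} be the collection of $2^m$ cubes given by Lemma~\ref{lem:corner}. These cubes lie within distance $k^{O(1)}$ of one another and of an $m$-dimensional face of $\Lambda$. So there are at most $n^mk^C$ possible records of this kind.

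The interiors of all the recorded cubes are pairwise disjoint and avoid $U$. Every cube $B_{t'}$ that meets $U$ lies within distance $k^{d+2}$ of a recorded cube. By \eqref{eq:stop}, each interior therefore repeats with a shift from a set of size at most $sk^C$, and this set is determined by the $s$ records.

Fix $w_1,\dots,w_d\in[0,\frac12]$. Apply Lemma~\ref{lem:repeat}, using $w_m$ for the cubes of clusters with $m$ free coordinates, and sum over unordered sets of $s$ records. Since $s!\ge(s/e)^s$, the probability of the situation above is at most
\begin{equation}\label{eq:s}
\frac1{s!}\bigg(\sum_{m=1}^dn^mk^C\Big(2(sk^C)^{w_m}e^{-(k-2)^d\phi(w_m)}\Big)^{2^m}\bigg)^s
\le\bigg(n^{o(1)}\sum_{m=1}^dn^{m-2^m\beta\phi(w_m)}s^{2^mw_m-1}\bigg)^s,
\end{equation}
where the $o(1)$ does not depend on $s$.

If $\beta\le\beta_c$, choose each $w_m<2^{-m}$ so that the quotient in \eqref{eq:theta} is at most $\theta(\beta)+\epsilon/4$. For $s\ge n^{\theta(\beta)+\epsilon/2}$, the $m$th term on the right of \eqref{eq:s} is at most
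\[
\big(n^{\theta(\beta)+\epsilon/4}/s\big)^{1-2^mw_m}\le n^{-c}.
\]
Summing over these $s$ shows that, with high probability, there are fewer than $n^{\theta(\beta)+\epsilon/2}$ clusters. Each has $k^{O(1)}$ vertices, so $|U|\le n^{\theta(\beta)+\epsilon}$.

If $\beta>\beta_c$, choose $w_m=2^{-m}$. The $m$th term is then $n^{m(1-\beta/\beta_m)}\le n^{-c}$ for every $s\ge1$. Summing over $s$ shows that $U=\emptyset$ with high probability. \qed

\section{Discussion on the Thresholds}\label{sec:disc}

Gaudio, Guan, and Jin \cite{GGJ} proposed $d/H$ and $d/H_2$ as candidates for the critical value of $K/\log n$. By Corollary~\ref{cor}, the first is the threshold for almost exact recovery. As a by-product, Theorem~\ref{thm:exponent} shows that the threshold for identifiability is $\beta_c$. Indeed, an estimator that outputs any coloring with the observed deck makes no errors on an identifiable lattice, and a lattice that our algorithm colors completely is identifiable.

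We have $\beta_m=m/H_{2^m/(2^m-1)}$, and $H_\alpha$ is strictly decreasing in $\alpha$ for non-uniform $\pi$. Hence
\[
\frac dH<\beta_c<\frac d{H_2},
\]
so neither candidate is the identifiability threshold. For $d/H<\beta<\beta_c$, a positive power of $n$ errors is unavoidable, although these make up a polynomially small fraction of the lattice.

The authors of \cite{GGJ} also raise the possibility that the deck has entropy $o(N)$ for some $K\ge(1+\epsilon)\log N/H$. Corollary~\ref{cor} rules this out. When $z\to\infty$, Fano's inequality applied at each vertex shows that the conditional entropy of $\sigma$ given the deck is $o(N)$. The deck then has entropy $(1-o(1))NH$.

Increasing $k$ by one changes $z$ by an amount of order $k^{d/2-1}$ near the threshold. For $d\ge3$, the window in Theorem~\ref{thm:window} is therefore best seen by fixing $k$ and varying $n$. If $d\ge3$ and $1\ll z\ll k^{d/2-1}$, the overlap of two adjacent cards typically has weight far below $\log N$. This is why Section~\ref{sec:near} works with whole windows in place of unique overlaps.

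\section{Conclusion and Future Work}\label{sec:conc}

For $d\ge2$ and a fixed non-uniform $\pi$, we characterized when almost all of the lattice can be recovered. We also found the optimal error on a logarithmic scale above that point, apart from at most $d$ values of $\beta$. Three questions remain.

\begin{enumerate}
\item Does the optimal fraction of errors converge when $z$ tends to a finite limit? At which value of $z$ does it first fall below $1-\pi_1$?
\item Can the bound in Theorem~\ref{thm:window}(c) be attained in polynomial time? We do not know how to sample efficiently from the conditional law.
\item How does the optimal error behave when $K/\log n$ tends to one of the values $\beta_m$?
\end{enumerate}

\end{document}
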